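# Feasible Region Voting: Near-Optimal Violation Bounds for Safe Reinforcement Learning with Bounded Transition Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

How many times must an agent violate a state constraint before it learns to respect it? We answer this question for environments with $A$ actions whose transitions have density at most $C$ with respect to a reference measure. The dynamics are otherwise arbitrary. The learner has $N$ candidate safe sets of state-action pairs, one of which is invariant. Episodes end at the first violation, and we count violations in episodes that start in the region of the invariant candidate. Over $T\ge CA^2$ steps, with $C\ge2$, the minimax expected count is

$$C\exp\sqrt{2\ln A\,\ln(T/C)}$$

up to factors polynomial in $A$ and $\ln T$. The upper bound has one further factor $\ln N$, and the lower bound uses $N\le T$. The rate is smaller than every power of $T$ and larger than every power of $\ln T$. It requires no Bellman completeness, known safe policy, or bound on the time to violation. Given also a finite model class containing the dynamics, we match the optimal trade-off between violations and regret in its dependence on the number of episodes, up to logarithms. The results are statistical: our algorithms enumerate the candidates.

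## 1 Introduction

Safe reinforcement learning (RL) with state-wise constraints asks for a policy that never leaves a prescribed set of states. An agent that knows neither the dynamics nor a safe policy cannot meet this requirement from the start. The basic cost of learning is therefore the number of violations it commits.

Feasible policy optimization (FPO) [1] organizes learning around the feasible region. It improves return inside the region, improves safety outside it, and shows that these tasks have a common optimal policy. Its analysis uses exact feasibility functions, and its convergence argument comes from feasible policy iteration on finite spaces [2]. Its implementation thresholds a learned feasibility function, which is justified when the time to violation is uniformly bounded. This leaves open whether the feasible region can be learned in a general state space when we only know that our function class can represent it, and at what cost.

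The difficulty is that a violation may occur long after the action that made it inevitable. In a deterministic system, each violation may rule out just one candidate, so the cost can be linear in the size of the class. We show that noise of bounded density changes the answer. Write

$$\Lambda_T=C\exp\sqrt{2\ln A\,\ln(T/C)}.$$

With finitely many actions, bounded transition density and an invariant candidate in the class, we prove the following.

- Our algorithm, feasible region voting (FRV), incurs $O(A^2\ln^2T\ln N)\,\Lambda_T$ avoidable violations in expectation. Initial states may be adversarial or infeasible, and episodes may be arbitrarily long. A variant needs no knowledge of the reference measure and loses only logarithmic factors.
- Every learner incurs $\Omega(\Lambda_T/(A^3\ln T))$ violations on some such problem. The exponent is thus exact, including its constant.
- In fixed-horizon Markov decision processes (MDPs) with a finite realizable model class and an initial distribution of bounded density, $\tilde O(T^\alpha)$ violations are compatible with $\tilde O(T^{1-\alpha})$ regret inside the feasible region, for each fixed $\alpha\in(0,1/2]$. The product is optimal up to logarithms.

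FRV lets the candidates vote on actions. It weights them so that no surviving candidate has much of its region in states with a low vote. Unless substantial weight is refuted, the vote can fall only by a factor of about $A$ per step. A violation that teaches little must therefore be preceded by a run of increasingly unlikely transitions. Runs of length $k$ have probability about $A^{-k^2/2}$, while informative violations number about $A^k$. Balancing the two gives $\Lambda_T$.

## 2 Related Work

**Counting violations.** Castellano et al. [3] obtain finite expected exposure to almost sure constraints in finite MDPs. With noisy safety costs, bounds of order $\sqrt T$ are known for tabular and linear MDPs [4, 5]. Bennett et al. [6] avoid unsafe actions altogether, using an offline safety oracle.

**RL with general function approximation.** Our density condition is the transition part of the assumption of Xie and Jiang [7], also called pushforward coverability. Coverability and Bellman completeness give regret of order $\sqrt T$ [8]. Wang et al. [9] obtain logarithmic regret when the optimal cost is zero. They assume distributional Bellman completeness and a bounded $\ell_1$ eluder dimension, and neither follows from a density bound. Under our assumptions, we know of no earlier violation bound that is polylogarithmic in $N$ and grows more slowly than $\sqrt T$.

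**Online learning.** We use several established ideas. A transition that refutes a candidate is an implication counterexample in invariant synthesis [10]. The logarithmic term in our objective adapts the exploration design of Agarwal et al. [11]. Our treatment of initial states follows sleeping experts [12]. The variant for an unknown measure uses multiplicative promotions as in Winnow [13] and deterministic apple tasting [14]. Theorem 5 is an apple tasting construction [15], and Corollary 2 uses the covering argument of smoothed online learning [16]. The main new ingredients are the analysis of runs of falling votes and the matching construction in Theorem 4.

## 3 Preliminaries

### 3.1 Problem Statement

Let $\mathcal X$ be a measurable state space, $\mathcal U$ a set of $A\ge2$ actions, and $\mathcal X_c=\{x:h(x)\le0\}$ the constraint set. The environment starts each episode at a state of its choice in $\mathcal X_c$. The episode ends at the first transition out of $\mathcal X_c$, which is a *violation*. The environment may also end it after any other transition. There are at most $T\ge2$ transitions in total.

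**Assumption 1** (Bounded density). *There are a probability measure $\mu$ on $\mathcal X_c$ and a constant $C\ge1$ such that, conditionally on the past and the current action, the next state lies in each measurable $E\subseteq\mathcal X_c$ with probability at most $C\mu(E)$.*

For example, let $x'=f(x,u)+\xi$ in $\mathbb R^n$, where $f$ is any measurable map and $\xi$ is fresh noise with bounded density. If $\mathcal X_c$ has finite positive volume, the assumption holds with $\mu$ the normalized volume. The noise may have bounded support, so strict safety can be achievable. Except in Section 4.3, our upper bounds do not require Markov or stationary dynamics.

### 3.2 Feasible Regions and Certificates

**Definition 1** (Certificate). *A certificate is a measurable set $G\subseteq\mathcal X_c\times\mathcal U$. Its region is $\mathrm X(G)=\{x:(x,u)\in G\text{ for some }u\}$. A transition $(x,u,x')$ refutes $G$ if $(x,u)\in G$ and $x'\notin\mathrm X(G)$. The certificate is valid if, under every policy, it is almost surely never refuted.*

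A policy $\pi$ and a candidate feasibility function $F$ define the certificate $\{(x,u):x\in\mathcal X_c,\ F(x)\le0,\ \pi(u|x)>0\}$. In an MDP it is valid when $F$ is the constraint decay function of $\pi$ used in [1]. If $\pi$ also minimizes that function, the region is the maximum feasible region.

The learner is given a class $\mathcal G$ of $N\ge2$ certificates.

**Definition 2** (Avoidable violations). *For $G\in\mathcal G$, count the episodes that start in $\mathrm X(G)$ and end in a violation. Let $\mathrm{Viol}_T$ be the largest count among certificates that are never refuted, or zero if there are none.*

If $\mathcal G$ contains a valid certificate for the maximum feasible region, $\mathrm{Viol}_T$ bounds the number of violations from feasible initial states. If all initial states are feasible as well, it counts every violation.

## 4 Methods

### 4.1 Feasible Region Voting

Given weights $w$ on $\mathcal G$, define the votes

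$$W(x,u)=\sum_{G\ni(x,u)}w(G),\qquad \bar W(x)=\max_uW(x,u).$$

FRV keeps a score $s(G)\ge0$ for each certificate and calls $G$ *live* if $s(G)>0$. Let $\lambda$ be the product of $\mu$ and the uniform distribution on $\mathcal U$. For probability vectors $w$ on the live certificates, define

$$\Phi_s(w)=\underbrace{\ln N\int\ln\frac{1/T+W}{1/T+1}\,d\lambda}_{\Psi(w)}-\sum_Gw(G)\ln\frac{w(G)}{s(G)}.\tag{1}$$

The first term spreads the vote over a large region. The second keeps the weights close to the scores.

**Algorithm 1: Feasible region voting.** Given $\mathcal G,\mu,C,T$ and a tolerance $\varepsilon\in(0,1]$, set

$$\Gamma=2+\ln(1+T),\qquad\theta=\frac{\varepsilon}{4CA\Gamma},\qquad s(G)=\frac1N.$$

In each episode, with initial state $x_0$:

1. **Weighting.** Let $w$ maximize $\Phi_s$. Keep it fixed during the episode.
2. **Rollout.** At state $x$, permit the actions with $W(x,u)\ge\min\{\theta,\bar W(x)\}$. An arbitrary *task learner* chooses among them.
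3. **Scoring.** Let $\rho$ be the weight of the certificates refuted in the episode, and $p$ the weight of those whose region contains $x_0$. Set the refuted scores to zero. Multiply the score of every other live $G$ with $x_0\in\mathrm X(G)$ by $1+\rho/p$.

If no certificate is live, FRV acts arbitrarily. The maximizer in step 1 gives positive weight to every live certificate (Appendix A.1), so step 3 never divides by zero.

**Lemma 1.** *Throughout Algorithm 1, every live $G$ satisfies $1/N\le s(G)\le N^{\Gamma-2}$. In every episode, for every live $G$ and every $b>0$,*

$$\mu\{x:\ (x,u)\in G\text{ and }W(x,u)<b\text{ for some }u\}\le A\Gamma\,(b+1/T).\tag{2}$$

*Proof Sketch.* Scoring cannot increase the maximum of $\Phi_s$, which bounds the scores. Inequality (2) comes from the first-order condition for (1). Appendix A.1 gives the details. □

### 4.2 Violation Bounds

**Theorem 1.** *Under Assumption 1, FRV has the following properties for every task learner.*

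*1. Few violations: for every integer $k\ge1$,*

$$\mathbb E[\mathrm{Viol}_T]\le\frac{24\,CA^k\,\Gamma^2\ln N}{\varepsilon}+T\varepsilon^kA^{-k(k-1)/2}.\tag{3}$$

*2. Little conservatism: in every episode and for every live $G$, the states at which some action of $G$ is forbidden have $\mu$-measure at most $\varepsilon/(4C)+A\Gamma/T$.*

*Proof Sketch.* Episodes with a large ratio $\rho/p$ raise the score of an unrefuted certificate, so they are few. Any other violating episode contains $k$ consecutive transitions whose conditional probabilities are at most $\varepsilon,\varepsilon/A,\dots,\varepsilon/A^{k-1}$. Appendix A.2 gives the details. □

For $T\ge C$, put $k_T=\lceil\sqrt{2\log_A(T/C)}\rceil+1$. Then

$$TA^{-k_T(k_T-1)/2}\le C,\qquad CA^{k_T}\le A^2\Lambda_T.\tag{4}$$

Substituting into (3) gives our main upper bound.

**Corollary 1.** *Under Assumption 1, for $T\ge C$, FRV with $\varepsilon=1$ satisfies*

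$$\mathbb E[\mathrm{Viol}_T]\le25A^2\Gamma^2\ln N\cdot\Lambda_T.$$

The bound extends to infinite classes, such as networks with real weights.

**Corollary 2.** *Suppose Assumption 1 holds, $T\ge C$, and initial states obey the same conditional density bound. Suppose a class of certificates of VC dimension $D\ge1$ contains a valid $G^*$. Then FRV with $\varepsilon=1$, run on a suitable finite cover, has $O(A^2D\ln^3(AT))\,\Lambda_T$ expected violations in episodes that start in $\mathrm X(G^*)$.*

For finite classes, the learner does not need to know $\mu$.

**Theorem 2.** *Under Assumption 1, for $T\ge C$, a learner that knows only $\mathcal G$, $C$ and $T$ achieves $\mathbb E[\mathrm{Viol}_T]=O(A^2\ln^4(ANT))\,\Lambda_T$.*

*Proof Sketch.* We replace (1) by promotions at visited states, with a separate rate for each position in a run of falling votes. An induction bounds the number of runs of each length. Appendices A.3 and A.4 prove Corollary 2 and Theorem 2. □

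### 4.3 Return Inside the Feasible Region

Now let the environment be an MDP with kernel $P$. There are $K$ episodes, each lasting $H$ steps unless a violation occurs, and $T=KH$. Initial states are drawn independently from $d_{\rm init}\le C\mu$ and may be infeasible. The rewards $r_t(x,u,x')$ are nonnegative and sum to at most one per episode. This includes normalized discounted rewards truncated at $H$.

Let $G^*\in\mathcal G$ be valid. For $x\in\mathrm X(G^*)$, let $V^*(x)$ be the best return of a policy that uses only pairs in $G^*$. In episode $j$, let $x^j$ be the initial state, $\pi_j$ the policy, and $V_j^*$ the optimal value over permitted actions. Define

$$\mathrm{Reg}=\mathbb E\sum_j\mathbb I[x^j\in\mathrm X(G^*)]\,(V^*-V^{\pi_j})(x^j),\qquad \mathrm{Reg}_{\rm task}=\mathbb E\sum_j(V_j^*-V^{\pi_j})(x^j).$$

The first is regret inside the feasible region. The second is the regret of an ordinary RL problem with known action sets.

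**Theorem 3.** *In this setting, under Assumption 1, FRV with any task learner satisfies*

$$\mathrm{Reg}\le\mathrm{Reg}_{\rm task}+\varepsilon T/4+CA\Gamma.$$

*If the rewards and $d_{\rm init}$ are known and $P$ lies in a known finite class $\mathcal P$, some task learner achieves*

$$\mathrm{Reg}_{\rm task}=O\Big(HCA+H\sqrt{CAK\ln(3T|\mathcal P|)\ln K}\Big).$$

*Proof Sketch.* By Theorem 1, an optimal safe policy rarely meets a forbidden action. For the task learner we use optimistic maximum likelihood [17]. Appendix A.5 gives the details. □

Fix $H,A,C$ and $\alpha\in(0,1/2]$. Taking $\varepsilon=T^{-\alpha}$ and $k=\lceil1/\alpha\rceil$ gives $\tilde O(K^\alpha)$ avoidable violations and $\tilde O(K^{1-\alpha})$ regret, where $\tilde O$ hides logarithms of $K$, $N$ and $|\mathcal P|$. The violation bound remains true if the model class is wrong.

## 5 Lower Bounds

Both lower bounds hold in finite stationary MDPs, for randomized learners that know $\mu$. In both, every initial state is feasible and the class contains a valid certificate for the maximum feasible region.

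### 5.1 Number of Violations

**Theorem 4.** *Let $A\ge2$, $C\ge2$ and $T\ge CA^2$. There are a measure $\mu$ and a class of at most $T$ certificates such that every learner has*

$$\mathbb E[\mathrm{Viol}_T]\ge\frac{\Lambda_T}{16A^3\log_2T}$$

*on some MDP satisfying Assumption 1.*

*Proof Sketch.* The safe path is hidden in an $A$-ary tree. Moves to deeper levels succeed with geometrically decreasing probabilities, which keeps the density bounded. We take the deepest tree whose leaves can still be searched in $T$ steps. Appendix A.6 gives the details. □

### 5.2 Violations Versus Regret

**Theorem 5.** *Let $H=1$, $A=C=2$ and $v\ge1$. There is a family of at most $4v$ MDPs as in Section 4.3, with one certificate each, such that any learner with $\mathbb E[\mathrm{Viol}_T]\le v$ on the whole family has $\mathrm{Reg}\ge K/(6v)-1/2$ on some member.*

The proof is in Appendix A.7. Thus the two goals of FPO, which share an optimal policy, compete during learning.

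## 6 Conclusion

With finitely many actions and bounded transition density, representing one invariant safe set is enough to learn safety on its whole region with $T^{o(1)}$ violations. The optimal rate is $\Lambda_T$, up to the stated factors.

Some limitations remain. FRV optimizes over all $N$ candidates, and we prove no guarantee for FPO's gradient implementation. For additive noise, $C$ is typically exponential in the state dimension, although Theorem 4 shows that the dependence on $C$ is necessary under Assumption 1 alone. Finally, the upper and lower bounds differ by a polynomial in $A$ and by logarithms.

## A Proofs

### A.1 Proof of Lemma 1

The function $\Psi$ is smooth and concave, with values in $[-(\Gamma-2)\ln N,\,0]$. Its partial derivatives are $g(G)\ln N$, where

$$g(G)=\int_G\frac{d\lambda}{1/T+W},\qquad \sum_Gw(G)g(G)=\int\frac{W}{1/T+W}\,d\lambda\le1.$$

The entropy term is strictly concave and has infinite slope at zero. Hence the maximizer $w$ is unique and positive on all live certificates. For some constant $z$, it satisfies

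$$g(G)\ln N=\ln\frac{w(G)}{s(G)}+z\quad\text{for all live }G.\tag{5}$$

For any probability vector $w'$ on the live certificates, concavity of $\Psi$ and (5) give

$$\Phi_s(w')\le\Phi_s(w)-\sum_Gw'(G)\ln\frac{w'(G)}{w(G)}.$$

Scoring replaces $s(G)$ by $s'(G)=a(G)s(G)$, where $\sum_Gw(G)a(G)\le(1-\rho)+\rho=1$. For $w'$ supported on the certificates that remain live, Jensen's inequality gives

$$\Phi_{s'}(w')\le\Phi_s(w)+\sum_Gw'(G)\ln\frac{w(G)a(G)}{w'(G)}\le\Phi_s(w).$$

Initially $\max\Phi_s\le0$, so this holds at all times. Evaluating $\Phi_s$ at the point mass on $G$ yields $\ln s(G)\le(\Gamma-2)\ln N$. Live scores never decrease, so $s(G)\ge1/N$.

Averaging (5) with respect to $w$ gives

$$z\le\ln N+\Phi_s(w)-\Psi(w)\le(\Gamma-1)\ln N.$$

Since $w(G)/s(G)\le N$, (5) implies $g(G)\le\Gamma$. Therefore $\lambda(G\cap\{W<b\})\le\Gamma(b+1/T)$. The projection of a set onto the states has $\mu$-measure at most $A$ times the $\lambda$-measure of the set. This proves (2). □

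### A.2 Proof of Theorem 1

A forbidden action has vote below $\theta$, so part 2 is (2) with $b=\theta$.

For part 1, put $b_i=\theta A^{1-i}$ for $1\le i\le k$. The first term of (3) equals $6\Gamma\ln N/b_k$. If $b_k<1/T$, it exceeds $T$ and there is nothing to prove. Assume $b_k\ge1/T$.

**Informative episodes.** Call an episode *informative* if $\rho\ge pb_k/3$. Fix a certificate $G^*$ that is never refuted. Each informative episode starting in $\mathrm X(G^*)$ multiplies its score by at least $1+b_k/3$. By Lemma 1, the number of these episodes is at most

$$\frac{\Gamma\ln N}{\ln(1+b_k/3)}\le\frac{6\Gamma\ln N}{b_k}.\tag{6}$$

**Slides are rare.** Consider an executed pair $(x,u)$ with positive vote. Let $q$ be $w$ conditioned on the certificates containing this pair, and let

$$S=\Big\{y:\ \sum_Gq(G)\,\mathbb I[y\in\mathrm X(G)]\ge\tfrac12\Big\}\subseteq\mathcal X_c.\tag{7}$$

If the vote is zero, let $S=\emptyset$. Call the transition *supported* if its next state lies in $S$. The set $S$ is determined before that state is drawn.

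We have $\mathbb I_S\le2\sum_Gq(G)\mathbb I_{\mathrm X(G)}$. Also, $\mathrm X(G)\cap\{\bar W<b_i\}$ is contained in the set in (2) with $b=b_i$. By Assumption 1, the conditional probability that a transition is supported and lands in $\{\bar W<b_i\}$ is thus at most

$$2CA\Gamma(b_i+1/T)\le4CA\Gamma b_i=\varepsilon A^{1-i}.$$

A *slide* is a sequence of $k$ consecutive supported transitions in one episode, the $i$th of which lands in $\{\bar W<b_i\}$. Successive conditioning and a sum over starting times give

$$\mathbb E[\text{number of slides}]\le T\varepsilon^kA^{-k(k-1)/2}.\tag{8}$$

**Every other avoidable violation requires a slide.** Consider a violating episode $x_0,u_0,x_1,\dots$ that starts in $\mathrm X(G^*)$ and is not informative. Then $0<p\le1$ and $\rho<r:=pb_k/3$. Put $m_t=\min\{\theta,\bar W(x_t)\}$.

The executed pair has vote at least $m_t$. Each certificate containing it is either refuted or has $x_{t+1}$ in its region. The latter certificates have weight at least $m_t-r$, and each votes for some action at $x_{t+1}$. So $A\bar W(x_{t+1})\ge m_t-r$, and hence $Am_{t+1}\ge m_t-r$. Since $A\ge2$,

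$$m_t+r\le A(m_{t+1}+r).\tag{9}$$

The violating state has vote zero, so there is a first index $\tau$ with $m_\tau<2r$. Iterating (9) gives

$$m_{\tau-i}<3rA^i=p\,b_kA^i\qquad(0\le i\le\tau).\tag{10}$$

Because $\theta\le1/A$, we have $m_0\ge\min\{\theta,p/A\}\ge p\theta$. If $\tau\le k-1$, then (10) gives $m_0<p\theta$, a contradiction. So $\tau\ge k$.

For $0\le i<k$, (10) gives $m_{\tau-i}<b_{k-i}\le\theta$, and therefore $\bar W(x_{\tau-i})<b_{k-i}$. For $t<\tau$, the executed vote is at least $2r>2\rho$, so the transition is supported. The transitions into $x_{\tau-k+1},\dots,x_\tau$ form a slide.

The number of slides does not depend on $G^*$. Adding (6) and (8) proves (3). □

### A.3 Proof of Corollary 2

Haussler [18] shows that a class of VC dimension $D$ has, for every probability measure, a cover of radius $\eta\in(0,1]$ in symmetric difference with at most $e(D+1)(2e/\eta)^D$ members. Apply this to $\lambda$ with $\eta=1/(2CAT^2)$. Then $\ln N=O(D\ln(AT))$.

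Some member $G$ of the cover has the same action set as $G^*$ at all states outside a set of $\mu$-measure at most $A\eta$. At most $2T$ states are observed. With probability at least $1-2TCA\eta=1-1/T$, none lies in that set. On this event $G$ is never refuted, and the same episodes start in $\mathrm X(G)$ and $\mathrm X(G^*)$. Corollary 1 applies, and the complementary event adds at most one to the expectation. □

### A.4 Proof of Theorem 2

We first record two standard tools. The second is the potential argument of [8].

**Lemma 2.** *Let $Y_t\in[0,1]$ be adapted, with conditional means $y_t$, and let $\beta>0$. Each of the following holds simultaneously for all $n$ with probability at least $1-e^{-\beta}$:*

$$\sum_{t\le n}y_t\le2\sum_{t\le n}Y_t+2\beta,\qquad\qquad\sum_{t\le n}Y_t\le2\sum_{t\le n}y_t+\beta.$$

*Proof.* Conditionally on the past, $\mathbb Ee^{-Y_t}\le e^{-y_t/2}$ and $\mathbb Ee^{Y_t}\le e^{2y_t}$. Apply Ville's inequality to the resulting supermartingales. □

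**Lemma 3.** *Let $\nu$ be a measure of mass $c$, and let $\nu_1,\dots,\nu_n\le\nu$ be measures. If the functions $f_t$ take values in $[0,1]$ and $\sum_{l<t}\int f_t^2\,d\nu_l\le B$ for every $t$, then*

$$\sum_t\int f_t\,d\nu_t\le2c+\sqrt{2cBn\ln n}.$$

*Proof.* Let $a_t=d\nu_t/d\nu\le1$ and $\Sigma_t=\sum_{l<t}a_l$. At each point, the $a_t$ with $\Sigma_t<1$ sum to at most two, so they contribute at most $2c$. By Cauchy–Schwarz, the remaining terms contribute at most

$$\Big(\sum_t\int f_t^2\,\Sigma_t\,d\nu\Big)^{1/2}\Big(\int\sum_{t:\Sigma_t\ge1}\frac{a_t^2}{\Sigma_t}\,d\nu\Big)^{1/2}.$$

The first factor is at most $\sqrt{nB}$. When $\Sigma_t\ge1$, we have $a_t^2/\Sigma_t\le2\ln(\Sigma_{t+1}/\Sigma_t)$. These terms telescope to at most $2\ln n$. □

**The learner.** Put $k=k_T$, $\beta=\ln(k(N+1)T)$, $\kappa=2^{11}C\beta\ln(eT)$ and $M_0=T$. For $1\le i\le k$, set

$$b_i=\frac{A^{1-i}}\kappa,\qquad M_i=\max\Big\{\frac1{b_i},\ TA^{-i(i-1)/2}\Big\},\qquad\gamma_i=\frac1{b_iM_i}.$$

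Then $\gamma_i\le1$, $M_i\ge\kappa$ and $M_i\ge\kappa b_iM_{i-1}$.

The learner keeps unnormalized weights, initially $1/N$, and always plays an action of largest vote. Supported transitions are defined by (7), using the current weights. A transition has *type $i$* if it is supported, lands in $\{\bar W<b_i\}$, and either $i=1$ or the preceding transition of the episode has type $i-1$. A transition may have several types.

After a transition to $x'$, the learner multiplies the weight of each $G$ with $x'\in\mathrm X(G)$ by $1+\sum_i\gamma_i$, where the sum is over the types of the transition.

At the end of an episode, let $\rho$ be the current weight of the certificates refuted in it, and set their weights to zero. Let $w_0$ be the weights at the start of the episode and $p=\sum_{G:x_0\in\mathrm X(G)}w_0(G)$. If $p>0$, add $\rho\,w_0(G)/p$ to each unrefuted $G$ with $x_0\in\mathrm X(G)$.

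**Counting types.** Let $n_i$ be the number of transitions of type $i$, with $n_0=T$. We claim that $n_i\le M_i$ for all $i$, with probability at least $1-1/T$.

Fix $i$. Let $E_t$ be the set of next states that would give transition $t$ type $i$. It is determined in advance and is contained in the set $S_t$ from (7). It is nonempty for at most $\min\{n_{i-1},T\}$ steps. Let $\nu_t\le C\mu$ be the conditional law of the next state, restricted to $E_t$.

Apply the first inequality of Lemma 2 to the events of landing in $E_t\cap\mathrm X(G)$, for each $G$. Apply the second to the events of landing in $E_t$. Over all $i$, these $k(N+1)$ statements hold together with probability at least $1-1/T$. Assume they do.

A certificate with positive weight has never lost weight. At each earlier transition of type $i$ into its region, its weight was below one and grew by a factor of at least $1+\gamma_i$. There have thus been at most $1+2\ln N/\gamma_i$ such transitions. Using $\mathbb I_{S_t}\le2\sum_Gq_t(G)\mathbb I_{\mathrm X(G)}$, we obtain

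$$\sum_{l<t}\nu_l(S_t)\le2\Big(2+\frac{4\ln N}{\gamma_i}+2\beta\Big)\le16\beta b_iM_i.$$

Suppose inductively that $n_{i-1}\le M_{i-1}$. Apply Lemma 3 to the steps with $E_t\neq\emptyset$, with $f_t=\mathbb I_{S_t}$. This gives

$$\sum_t\nu_t(E_t)\le2C+\sqrt{32C\beta b_iM_iM_{i-1}\ln T}\le2C+M_i/8.$$

Hence $n_i\le4C+M_i/4+\beta\le M_i$, which proves the claim.

**Counting violations.** At a transition of type $i$, the promoted certificates have total weight below $Ab_i$. The term $\gamma_i$ therefore adds at most $A/M_i$ to the total weight. End-of-episode updates do not increase the total. So it never exceeds $\omega=1+Ak$.

Fix a certificate $G^*$ that is never refuted, and consider episodes starting in its region. Those with $\rho\ge r:=pb_k/(3\omega)$ multiply its weight by at least $1+b_k/(3\omega)$. There are at most $6\omega\ln(\omega N)/b_k$ of them.

In any other violating episode, let $m_t$ be $\bar W(x_t)$ on arrival, before promotion. Weights only grow within an episode. So the executed vote is at least $m_t$, and the weight refuted by any one transition is at most $\rho<r$. Thus (9) holds.

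Let $\tau$ be the first index with $m_\tau<2r$. Then $m_{\tau-i}<pb_kA^i/\omega$ for $0\le i\le\tau$. Since $m_0\ge p/A$ and $\omega\ge A$, this forces $\tau\ge k$. Since $p\le\omega$, it also gives $m_{\tau-i}<b_{k-i}$ for $0\le i<k$. All transitions before $\tau$ are supported. The transition into $x_\tau$ therefore has type $k$, and there are at most $M_k$ such episodes.

By (4), $M_k=1/b_k\le\kappa A\Lambda_T/C$. Including the failure event,

$$\mathbb E[\mathrm{Viol}_T]\le1+\big(1+6\omega\ln(\omega N)\big)\frac{\kappa A\Lambda_T}{C}=O(A^2\ln^4(ANT))\,\Lambda_T.\qquad\square$$

### A.5 Proof of Theorem 3

**Reduction.** Let $B_j$ be the set of states at which an action of $G^*$ is forbidden in episode $j$. It is determined before $x^j$ is drawn. By Theorem 1, $C\mu(B_j)\le\varepsilon/4+CA\Gamma/T$.

From a state in $\mathrm X(G^*)$, a permitted policy can imitate an optimal $G^*$-policy until it meets $B_j$. Each of the $H$ decision states, including the initial one, lies in $B_j$ with probability at most $C\mu(B_j)$. Returns lie in $[0,1]$, so

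$$\mathbb E_{x\sim d_{\rm init}}\big[\mathbb I[x\in\mathrm X(G^*)]\,(V^*-V_j^*)(x)\big]\le HC\mu(B_j).$$

Moreover, $V_j^*-V^{\pi_j}\ge0$ everywhere. Summing over $j$ proves the first claim.

**Task learner.** Let $\beta=\ln(3T|\mathcal P|)$. Before episode $j$, retain the kernels whose log-likelihood on all earlier transitions is within $\beta$ of the maximum. Choose a retained kernel $Q_j$ and a permitted policy $\pi_j$ that jointly maximize the expected return.

For $Q\in\mathcal P$, let $L_Q$ be the likelihood ratio of $Q$ to $P$ on the data, and let

$$\Delta_Q(x,u)=1-\int\sqrt{dQ(\cdot|x,u)\,dP(\cdot|x,u)}\in[0,1].$$

Both $L_Q$ and $\sqrt{L_Q}\exp(\sum\Delta_Q)$, with the sum over visited pairs, are nonnegative supermartingales starting at one. By Ville's inequality, each stays below $e^\beta$ except with probability $e^{-\beta}$. When all of them do, $P$ is always retained. Every retained $Q$ then has $L_Q\ge e^{-\beta}$, and hence $\sum\Delta_Q\le3\beta/2$.

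Let $\nu_{j,t}$ be the law of the pair at step $t$ of episode $j$, given the earlier episodes. Its mass may be less than one. It is dominated by $CA\lambda$. Lemma 2, applied across episodes for every $Q$ and $t$, gives

$$\sum_{l<j}\int\Delta_{Q_j}\,d\nu_{l,t}\le5\beta.$$

The total failure probability is at most $(H+2)|\mathcal P|e^{-\beta}\le1/K$.

By optimism, the conditional expected task regret in episode $j$ is at most the difference between the returns of $\pi_j$ under $Q_j$ and $P$. Couple the two trajectories until they first differ. Total variation is at most $\sqrt{2\Delta_Q}$, so this difference is at most $\sum_t\int\sqrt{2\Delta_{Q_j}}\,d\nu_{j,t}$. Lemma 3, applied for each $t$ with $f_j=\sqrt{\Delta_{Q_j}}$, yields

$$\mathrm{Reg}_{\rm task}\le1+\sqrt2H\big(2CA+\sqrt{10CA\beta K\ln K}\big).\qquad\square$$

### A.6 Proof of Theorem 4

Put

$$\ell=\log_2T,\qquad k=\big\lfloor\sqrt{2\log_A(T/C)}\big\rfloor-2\ge0,\qquad a=\Big\lfloor\log_A\frac{C-1}\ell\Big\rfloor,\qquad L=a+k.$$

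Then

$$A^{L+1}\ge\frac{(C-1)A^k}\ell\ge\frac{\Lambda_T}{2A^3\ell}.\tag{11}$$

If $L<0$, the claimed bound is at most $1/8$. The construction below with depth zero already forces a violation with probability at least $1/2$ on the first step. Assume therefore that $L\ge0$, and let $N=A^{L+1}$.

**Construction.** The states in $\mathcal X_c$ are the words over $\mathcal U$ of length at most $L$. There is one additional violating state. Episodes start at the empty word, called the root, and end only on violation. Let $q_j=\min\{1,A^{a-j}\}$. For a secret word $\sigma\in\mathcal U^{L+1}$, the transitions are as follows.

- From a word $y$ of length $j-1<L$, action $u$ leads to $yu$ with probability $q_j$ and to the root otherwise.
- From a word $y$ of length $L$, action $u$ leads to the root if $yu=\sigma$ and to the violating state otherwise.

Let $G_\sigma$ pair each proper prefix of $\sigma$ with its next letter. This certificate is valid. From every other word, all policies violate with positive probability, so $\mathrm X(G_\sigma)$ is the maximum feasible region. The class consists of these $N$ certificates.

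**Parameters.** Let $q=\prod_{j=1}^Lq_j\ge A^{-k(k+1)/2}$. By the choice of $k$,

$$T\ge CA^{(k+2)^2/2}\ge2CA^{(k+1)(k+2)/2}.$$

Hence

$$Tq\ge2CA^{k+1}\ge2\ell N.\tag{12}$$

In particular $N\le T$, and so $L+1\le\ell$.

Give the root mass one and each word of length $j\ge1$ mass $q_j$. This measure dominates every transition law on $\mathcal X_c$. Its total mass is at most $1+LA^a\le C$. Its normalization $\mu$ therefore satisfies Assumption 1, and it does not depend on $\sigma$.

**Counting guesses.** Split the interaction into excursions from the root. Each takes at most $L+1$ transitions. Each reaches depth $L$ with probability $q$, and we may generate these outcomes with independent coins that depend on neither the actions nor $\sigma$.

The first $n=\lfloor T/(L+1)\rfloor\ge T/(2\ell)$ excursions finish within $T$ steps. By (12), $nq\ge N$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with that probability, at least $N$ of these excursions reach depth $L$.

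Each such excursion guesses a word in $\mathcal U^{L+1}$, and every wrong guess is an avoidable violation. Draw $\sigma$ uniformly, and condition on the coins and the learner's randomness. Up to the first correct guess, the guesses follow a fixed sequence independent of $\sigma$. Among the first $N$ guesses, the expected number of wrong ones is therefore at least $(N-1)/2$.

Thus some $\sigma$ has $\mathbb E[\mathrm{Viol}_T]\ge(N-1)/4\ge N/8$. Inequality (11) completes the proof. □

### A.7 Proof of Theorem 5

Let $m=\lceil2v\rceil\le3v$. Initial states are uniform on $\{1,\dots,m\}$. There is also an absorbing safe state $g$ and a violating state.

Action 0 always leads to $g$ with reward zero. In environment $i\in\{0,\dots,m\}$, action 1 at state $i$ leads to $g$. At every other initial state, action 1 violates. The reward is one exactly when action 1 leads from an initial state to $g$.

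Take $\mu=(d_{\rm init}+\delta_g)/2$, so that $C=2$ suffices. The certificate of each environment is its set of safe pairs. There are $m+1\le4v$ environments.

Let $F_i$ be the event that action 1 is ever played at state $i$. In environment 0 each such play is an avoidable violation, so $\sum_{i\ge1}\Pr_0(F_i)\le v$. Choose $i\ge1$ with $\Pr_0(F_i)\le1/2$. Environments 0 and $i$ agree until that action is first played, so $\Pr_i(F_i)\le1/2$ as well.

In environment $i$, the first such play earns one. Each later episode earns at most $1/m$ in conditional expectation. The expected total reward is thus at most $\Pr_i(F_i)(1+K/m)$, while the optimal safe policy earns $K/m$. Therefore

$$\mathrm{Reg}\ge\frac K{2m}-\frac12\ge\frac K{6v}-\frac12.\qquad\square$$
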